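# Synchronous Team CTL: Model Checking for Unbounded Teams and for Fixed Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking CTL under synchronous team semantics is known to be PSPACE-complete when a finite structure, a finite team and a formula are given. We strengthen both bounds. Polynomial space suffices even if multiplicities are written in binary and designated states may hold arbitrarily many team members, so that infinitely many teams are checked at once. This follows from an exponential cutoff theorem. The result allows dependence atoms, whereas contradictory negation makes the unbounded problem undecidable. PSPACE-hardness holds already for the single formula $\mathsf{AF}p$ on explicitly listed teams. We also classify the temporal operator fragments, with conjunction, disjunction and literals available, both for combined complexity and for fixed formulas.

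## I. Introduction

Computation tree logic CTL was proposed by Clarke and Emerson [3] as a specification language for concurrent programs. Much of its success in verification is due to its model checking problem, which can be solved in polynomial time [4].

Team semantics goes back to Hodges [5] and is the basis of Väänänen's dependence logic [6]. It evaluates a formula on a collection of objects, called a team. Krebs, Meier, and Virtema [1] applied this idea to CTL. Their teams are multisets of states, and in their synchronous semantics all members advance in lockstep. Their main theorem is that model checking then becomes PSPACE-complete.

A team can be read as a group of processes that execute the same program. The number of processes is often unknown, and one would like to verify a specification for every team size. The algorithm of [1] treats one team at a time and does not decide this question. The hardness proof of [1] also leaves a question open, since its formulas grow with the input while specifications tend to be short. In this article we settle both questions.

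*Related work.* The complexity for fixed formulas and for operator fragments is posed as an open problem in [1]. The extended version by Krebs, Meier, Virtema, and Zimmermann [2] carries the PSPACE bound for a given finite team over to contradictory negation and to finitely many first-order definable atoms. Chatterjee and Doyen [8] study a different synchronising extension of CTL, whose formulas are evaluated at single states. Hardness for products of automata and for concurrent programs is classical [9], [10]. Our lower bounds are in that tradition, although team members share neither input letters nor variables.

Arbitrarily large synchronous populations were studied by Bertrand et al. [11], whose control problem is EXPTIME-complete and has doubly exponential cutoffs. Colcombet, Fijalkow, and Ohlmann [12] introduced the *sequential flow problem* to decide whether arbitrarily many agents can be moved within a downward closed set of configurations. Gimbert, Mascle, and Totzke [13] solved it in polynomial space, also with several sources and with regular constraints, and proved that finite optimal flows are at most exponential.

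Section III-A is a variant of the result of [13]. The monoid, its iteration operation, and the idea of retaining only the two ends of an idempotent factor come from there. We give a proof because we need infinite runs and a bound that is polynomial in the size of the regular constraint. The idea of following only a few agents individually also occurs in [14]. Our contribution on this side is a cutoff that stays singly exponential under arbitrary nesting of existential operators, universal operators and team splits.

*Results.* Let $L$ be a team and $S$ a set of states, and let $L+kS$ be $L$ with $k$ further members in each state of $S$.

1. Whether $L+kS$ satisfies a formula *for all* $k$ is decidable in polynomial space, even if $L$ is given in binary and the formula contains dependence atoms. It suffices to test one $k$ with polynomially many bits.
2. This $k$ must in general be exponential in the depth of the formula. With contradictory negation the question is undecidable.
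3. The original model checking problem is PSPACE-hard for the fixed formula $\mathsf{AF}p$.
4. Unless the polynomial hierarchy equals PSPACE, a set of temporal operators (together with $\land$, $\lor$ and literals) admits a PSPACE-hard fixed formula exactly if it contains one of $\mathsf{AF},\mathsf{AU},\mathsf{AW},\mathsf{EU},\mathsf{EW}$, or both $\mathsf{EF}$ and $\mathsf{EG}$. The combined complexity of every such fragment is in P, NP-complete or PSPACE-complete.

*Structure of the paper.* Section II contains the definitions. Section III proves the cutoff theorem, and Section IV shows that formulas can count exponentially far. Section V contains the complexity results. We close with open questions and a conclusion.

## II. Preliminaries

### A. Complexity

We use the classes P, NP and PSPACE, the polynomial hierarchy PH, and the class $\Pi^0_1$ of complements of recursively enumerable sets. Reductions are polynomial-time many-one reductions. We use Savitch's theorem and the integrality theorem for network flows without further reference.

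### B. Temporal Logic

CTL formulas are given by

$$\varphi::=p\mid\neg p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\mathsf E\chi\mid\mathsf A\chi,\qquad \chi::=\mathsf X\varphi\mid[\varphi\,\mathsf U\,\varphi]\mid[\varphi\,\mathsf W\,\varphi].$$

We abbreviate $\top=p\lor\neg p$, $\bot=p\land\neg p$, $\mathsf F\varphi=[\top\,\mathsf U\,\varphi]$ and $\mathsf G\varphi=[\varphi\,\mathsf W\,\bot]$.

A Kripke structure $K=(W,R,\eta)$ consists of a finite non-empty set of states, a total transition relation and a labelling by propositions. Throughout, $n=|W|$. Paths are infinite and are indexed from $0$.

A *team* is a finite multiset of states, written as a vector $T\in\mathbb N^W$. Its size is $|T|=\sum_wT(w)$. Teams are added and compared pointwise, and a set of states is identified with its characteristic vector.

A *run* of $T$ is a family of paths of which exactly $T(w)$ start in each state $w$. We write $T_t$ for the team of their states at time $t$, and call $T_1$ a *successor* of $T$. Every infinite sequence of teams in which each team is followed by a successor arises from a run.

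**Definition (Synchronous semantics [1]).** The structure $K$ is left implicit.

- $T$ satisfies a literal if all its members do.
- $T\models\alpha\land\beta$ if $T\models\alpha$ and $T\models\beta$.
- $T\models\alpha\lor\beta$ if $T=T'+T''$ with $T'\models\alpha$ and $T''\models\beta$.
- $T\models\mathsf E\chi$ if some run of $T$ satisfies $\chi$, and $T\models\mathsf A\chi$ if every run does.

A run satisfies $\mathsf X\alpha$ if $T_1\models\alpha$. It satisfies $[\alpha\,\mathsf U\,\beta]$ if for some $h$ we have $T_h\models\beta$ and $T_t\models\alpha$ for all $t<h$. It satisfies $[\alpha\,\mathsf W\,\beta]$ if it satisfies $[\alpha\,\mathsf U\,\beta]$ or if $T_t\models\alpha$ for all $t$.

The logic CTL(dep) adds atoms $\mathrm{dep}(\theta_1,\dots,\theta_j,\theta)$ whose arguments are CTL formulas [7], [1]. Such an atom holds if any two members that agree classically on $\theta_1,\dots,\theta_j$ also agree on $\theta$. The *depth* of a formula is the nesting depth of its connectives and temporal operators, where literals and dependence atoms have depth $0$.

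**Definition (Unbounded teams and cutoffs).** For a team $L$ and $S\subseteq W$, write $L+\omega S\models\varphi$ if $L+kS\models\varphi$ for all $k\in\mathbb N$. An integer $c\ge1$ is an *$m$-cutoff* for $\varphi$ in $K$ if, for all $S\subseteq W$ and all $L$ with $|L|\le m$,

$$L+cS\models\varphi\quad\Longrightarrow\quad L+\omega S\models\varphi .$$

The following languages, whose letters are sets of formulas, let us treat all temporal operators together.

| $\chi$ | positive language | negative language |
|---|---|---|
| $\mathsf X\alpha$ | $\emptyset\,\{\alpha\}\,\emptyset^\omega$ | $\emptyset\,\{\alpha\}\,\emptyset^\omega$ |
| $[\alpha\,\mathsf U\,\beta]$ | $\{\alpha\}^*\{\beta\}\,\emptyset^\omega$ | $\{\beta\}^*\{\alpha,\beta\}\,\emptyset^\omega+\{\beta\}^\omega$ |
| $[\alpha\,\mathsf W\,\beta]$ | $\{\alpha\}^*\{\beta\}\,\emptyset^\omega+\{\alpha\}^\omega$ | $\{\beta\}^*\{\alpha,\beta\}\,\emptyset^\omega$ |

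Each language is generated by a Büchi automaton with three states, in which a state $q$ carries a letter $\Lambda(q)$. A run satisfies $\chi$ iff the positive automaton has an accepting path $q_0q_1\cdots$ such that each $T_t$ satisfies *all* formulas of $\Lambda(q_t)$. It violates $\chi$ iff the negative automaton has an accepting path such that each $T_t$ satisfies *no* formula of $\Lambda(q_t)$.

## III. Properties of Synchronous Semantics

All formulas in this section belong to CTL(dep). We start with a basic property, known for CTL from [1].

**Lemma 1 (Downward closure).** The empty team satisfies every formula. If $T\models\varphi$ and $T'\le T$, then $T'\models\varphi$.

*Proof.* Both claims follow by induction on $\varphi$. For the second, note that every split or run of $T$ restricts to one of $T'$, and that every run of $T'$ extends to one of $T$ because $R$ is total. ∎

In particular, every integer above an $m$-cutoff is again an $m$-cutoff.

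### A. Moving Many Members Through Bottlenecks

Fix $K$. A *guide* is a finite directed graph in which each vertex $\sigma$ carries two sets $N_\sigma\subseteq V_\sigma\subseteq W$. One may think of $V_\sigma$ as the permitted states and of $N_\sigma$ as the narrow ones. Walks in a guide have at least one edge unless stated otherwise.

Let $u=\sigma_0\sigma_1\cdots$ be a finite or infinite walk.

- A *track* through $u$ is a sequence $w_0w_1\cdots$ of the same length with $w_t\in V_{\sigma_t}$ and $w_tRw_{t+1}$.
- A *gate* is a pair $(t,w)$ with $w\in N_{\sigma_t}$. A track *uses* it if $w_t=w$.
- A family of tracks has *load* at most $c$ if no gate is used by more than $c$ of them.

For finite $u$, let $\rho(u)$ be the set of pairs (first state, last state) of tracks through $u$. Composing relations from left to right, we have $\rho(uv)=\rho(u)\rho(v)$.

**Definition (Certificate).** A *certificate* for a finite walk $u$ consists of a relation $\varepsilon\subseteq\rho(u)$, a set $Z$ of gates and an integer $\lambda\ge1$ with the following properties.

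- **(C1)** Every track through $u$ that uses no gate of $Z$ has its pair of ends in $\varepsilon$.
- **(C2)** For every finite list of pairs from $\varepsilon$, with repetitions allowed, there is a walk $u'$ that has the same ends as $u$, satisfies $\rho(u')=\rho(u)$, and carries a family of tracks of load at most $\lambda$ with one track joining each listed pair.

The *cost* of the certificate is $|Z|$, and its *value* is $(\rho(u),\varepsilon)$.

Values lie in the monoid $M=\{(\rho,\varepsilon)\mid\varepsilon\subseteq\rho\subseteq W\times W\}$ under componentwise composition, which has $3^{n^2}$ elements. Idempotents are ordered by $f\le e$ iff $ef=fe=f$. For an idempotent $e=(\rho,\varepsilon)$ put

$$e^\sharp=(\rho,\varepsilon\rho\varepsilon).$$

From $\varepsilon\subseteq\rho$ we get $\varepsilon\rho\varepsilon=\varepsilon\varepsilon\varepsilon\rho\varepsilon\subseteq\varepsilon\rho\varepsilon\rho\varepsilon\subseteq\varepsilon\rho\varepsilon$. Thus $e^\sharp$ is idempotent, and clearly $e^\sharp\le e$.

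**Lemma 2 (Composition of certificates).**

1. A single edge has a certificate of cost at most $2n$.
2. Certificates for $u_1$ and $u_2$ yield one for $u_1u_2$ whose value is the product of their values.
3. Let $u_1,v,u_2$ be closed walks at the same vertex, where $v$ may be empty. Suppose that $u_1$ and $u_2$ have certificates with the same idempotent value $e=(\rho,\varepsilon)$ and that $\rho(u_1vu_2)=\rho$. Then $u_1vu_2$ has a certificate of value $e^\sharp$.

In (2) and (3), the cost is at most the sum of the costs for $u_1$ and $u_2$.

*Proof.* For (1), let $Z$ contain all gates, let $\varepsilon$ consist of the ends of the tracks that use no gate, and take $u'=u$.

For (2), unite the gate sets, shifting times as needed, and take the larger $\lambda$. To obtain (C2), factor each listed pair through $\varepsilon_1\varepsilon_2$, apply (C2) to both walks, and concatenate.

For (3), again unite the two gate sets. A track that avoids them has its ends in

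$$\varepsilon\rho(v)\varepsilon=\varepsilon\varepsilon\rho(v)\varepsilon\varepsilon\subseteq\varepsilon\rho\rho(v)\rho\varepsilon=\varepsilon\rho\varepsilon ,$$

which proves (C1). Now take a list of $k$ pairs from $\varepsilon\rho\varepsilon$. Since $\varepsilon$ is idempotent, the $i$-th pair can be factored into $k+2$ steps according to $\varepsilon^i\rho\,\varepsilon^{k+1-i}$. At each of the $k+2$ positions, at most one pair takes its $\rho$-step and all others take $\varepsilon$-steps.

For each position, apply (C2) for $u_1$ to these $\varepsilon$-steps. This gives a closed walk with relation $\rho$, so a track for the possible $\rho$-step can be added. The load grows by at most one. The concatenation of the $k+2$ walks has relation $\rho^{k+2}=\rho$. Hence (C2) holds with $\lambda+1$, where $\lambda$ is the constant for $u_1$. ∎

The middle walk $v$ in (3) contributes nothing to the cost. We use this to bound the cost independently of the length of the walk.

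**Proposition 3 (Jecker [15, Theorems 1 and 2]).** If every chain of idempotents in a finite monoid $M$ has at most $H$ elements, then every sequence of $|M|^{4H}$ elements of $M$ has a non-empty consecutive subsequence whose product is idempotent. In the monoid of Boolean $j\times j$ matrices, every chain of idempotents has at most $(j^2+j+2)/2$ elements.

Our monoid embeds block-diagonally in the Boolean $2n\times2n$ matrices. We therefore fix

$$H=2n^2+n+1,\qquad r=|M|^{4H}.$$

**Lemma 4 (Cheap certificates).** In a guide with at most $Q$ vertices, every finite walk has a certificate of cost at most

$$b(Q)=2n\,(4Q^2|M|r^2)^H=Q^{O(n^2)}\,2^{O(n^6)}.$$

*Proof.* The *height* of an idempotent $e$ is the largest size of a chain of idempotents with top element $e$. Let $I_\ell$ be the ideal of all products $xey$ with $x,y\in M$ and $e$ idempotent of height at most $\ell$. Then $I_H=M$ and $I_0=\emptyset$.

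Every idempotent $f\in I_\ell$ has height at most $\ell$. To see this, write $f=xey$ as above and consider the map $g\mapsto eygxe$ on $fMf$. It is multiplicative because $gxeyg'=gfg'=gg'$. It is injective because $x(eygxe)y=fgf=g$. So it maps a chain below $f$ to an equally long chain of idempotents $\le e$.

Call a walk together with a certificate a *block*. An *$\ell$-decomposition* of the given walk cuts it into blocks such that all blocks but the last have their value in $I_\ell$. The single edges form an $H$-decomposition with costs at most $2n$, and a $0$-decomposition has only one block. It thus suffices to turn an $\ell$-decomposition with costs at most $a$, where $\ell\ge1$, into an $(\ell-1)$-decomposition with costs at most $4Q^2|M|r^2a$.

*Windows.* Set the last block aside, and group the others from the left into *windows* of $Qr$ blocks. The remaining blocks, including the last, form a *tail* of at most $Qr$ blocks.

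Among the $Qr+1$ block boundaries of a window, $r+1$ carry the same vertex $\sigma$. By Proposition 3, the window contains a closed walk at $\sigma$ that consists of consecutive blocks whose product $e$ is idempotent. Fix such a walk, call it the *core* of the window, and call $(\sigma,e)$ its *type*. Since $e\in I_\ell$, its height is at most $\ell$.

*Segments.* Two distinct windows are *linked* if their cores have the same type $(\sigma,(\rho,\varepsilon))$ and the walk from the start of the earlier core to the end of the later core has relation $\rho$.

Process the windows from the left. If the first unprocessed window is linked to a later one, take the *last* such window, and merge these two and all windows between them into a *segment*. Otherwise the window is a segment by itself.

The *centre* of a segment extends from the start of its first core to the end of its last core, and the segment inherits the type $(\sigma,e)$ of these cores. By Lemma 2 the centre has a certificate of value $e$ or $e^\sharp$. Multiplying by the blocks before and after the centre gives a certificate for the segment. Only the first and last window contribute to its cost, which is therefore at most $2Qra$.

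*Claim.* The product of the values of any $s=Q|M|r+1$ consecutive segments lies in $I_{\ell-1}$.

If some centre has value $e^\sharp\ne e$, then $e^\sharp$ has height less than $\ell$, and the claim follows. Otherwise every segment of type $(\sigma,e)$ has a centre of value $e$. Some $r+1$ segments share a type $(\sigma,e)$. Displaying their centres, the product takes the form

$$x\,e\,z_1\,e\,z_2\cdots e\,z_r\,e\,y .$$

Apply Proposition 3 to $ez_1e,\dots,ez_re$. It gives an idempotent $f=ez_ie\cdots z_je$, and $f\le e$. The first component of $f$ is the relation of the walk from the start of the $i$-th displayed centre to the end of the $(j+1)$-th. If $f=e$, the first window of the former segment is linked to the last window of the latter. This contradicts the construction of the segments. Hence $f<e$, so $f$ has height less than $\ell$, and the claim follows.

Finally, merge the segments from the left in groups of $s$. Merge the fewer than $s$ remaining segments with the tail to form the last block. By the claim this is an $(\ell-1)$-decomposition. Its costs are at most $2Qrsa\le4Q^2|M|r^2a$. ∎

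**Lemma 5 (Pumping).** In a guide with at most $Q$ vertices, let $u$ be a finite walk and $v$ a closed walk at its last vertex. Let $S\subseteq W$. Suppose that a family of tracks through $uv$ has load at most $c$, that each of its tracks is in the same state at the start and at the end of $v$, and that more than $2c\,b(Q)$ of them start in each state of $S$.

Then for every $k$ there are walks $u',v'$ with the same ends as $u,v$, and a family of infinite tracks through $u'v'v'\cdots$ that has load at most $1$ and whose initial states form the team $kS$.

*Proof.* Take certificates for $u$ and $v$ from Lemma 4, with relations $\varepsilon_u$ and $\varepsilon_v$. At most $2c\,b(Q)$ of the given tracks use a gate of one of the certificates. So for each $s\in S$, some track from $s$ uses none. By (C1) there is a state $w_s$ with $(s,w_s)\in\varepsilon_u$ and $(w_s,w_s)\in\varepsilon_v$.

Let $\lambda$ be the larger constant of the two certificates. Apply (C2) for $u$ to $\lambda k$ copies of $(s,w_s)$ for each $s$, and (C2) for $v$ to $\lambda k$ copies of $(w_s,w_s)$ for each $s$. This gives $u'$ and $v'$. By concatenation we obtain tracks through $u'v'v'\cdots$ of load at most $\lambda$, with $\lambda k$ tracks from each $s\in S$.

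It remains to reduce the load. A finite prefix $\sigma_0\cdots\sigma_h$ of the infinite walk defines a layered network with nodes $(t,w)$ for $w\in V_{\sigma_t}$ and with edges given by $R$. Give the gates capacity $1$, leave all other nodes and edges unbounded, and supply $k$ units at each $(0,s)$ with $s\in S$. Giving weight $1/\lambda$ to each of our tracks routes all supplies to the last layer. Hence an integral flow does so too, and it decomposes into tracks of load at most $1$ that start in $kS$. Such tuples of $k|S|$ tracks exist for every prefix, so König's lemma yields infinite ones. ∎

### B. Cutoffs

In a run of $L+kS$, fix a subfamily of paths whose initial team is $L$. We call these paths *leaders* and the others *followers*. Their teams at time $t$ are denoted by $L_t$ and $Y_t$.

**Lemma 6 (Existential operators).** Let $c$ be an $(m+n)$-cutoff for the immediate subformulas of $\mathsf E\chi$, and let $Q=3^{n+1}(m+1)^n$. Then $3c\,b(Q)$ is an $m$-cutoff for $\mathsf E\chi$.

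*Proof.* Let $|L|\le m$. Suppose that a run of $L+3c\,b(Q)S$ satisfies $\chi$, as witnessed by a path $q_0q_1\cdots$ of the positive automaton. The run has finitely many paths. So there are times $0<i<j$ such that $q_i=q_j$ is accepting and each path is in the same state at times $i$ and $j$. Put

$$V_t=\{w\mid Y_t(w)>0\},\qquad N_t=\{w\mid 0<Y_t(w)<c\},\qquad\sigma_t=(q_t,L_t,V_t,N_t).$$

The tuples $\sigma_0,\dots,\sigma_j$, with equal tuples identified and with edges $\sigma_t\to\sigma_{t+1}$, form a guide with at most $Q$ vertices. Here $\sigma_t$ carries the sets $N_t\subseteq V_t$.

We have $L_t+N_t+c(V_t\setminus N_t)\le L_t+Y_t$ and $|L_t+N_t|\le m+n$. Lemma 1 and the choice of $c$ give

$$(L_t+N_t)+\omega(V_t\setminus N_t)\models\theta\qquad\text{for all }\theta\in\Lambda(q_t).\tag{1}$$

The followers satisfy the hypothesis of Lemma 5 for $u=\sigma_0\cdots\sigma_i$ and $v=\sigma_i\cdots\sigma_j$. Given $k$, we obtain a walk $u'v'v'\cdots$ with tracks of load at most $1$ that start in $kS$. This walk begins in $\sigma_0$ and visits $\sigma_i$ infinitely often, so its first components form an accepting path of the positive automaton. Its second components are the teams of a run of $L$. Together with the tracks, this is a run of $L+kS$.

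Whenever the walk is at a vertex $\sigma_t$, the team of this run is at most $L_t+N_t+kn(V_t\setminus N_t)$. By (1) it satisfies all formulas of $\Lambda(q_t)$. Hence $L+kS\models\mathsf E\chi$. ∎

The reduction to load $1$ is what keeps the final bound singly exponential. The original run may have about $cn$ followers in narrow states, but only $n$ additional leaders are passed to the subformulas.

**Lemma 7 (Universal operators).** Let $c$ be an $m$-cutoff for the immediate subformulas of $\mathsf A\chi$, and let $D=3\cdot2^n(m+1)^n$. Then $c(nD+n^2)$ is an $m$-cutoff for $\mathsf A\chi$.

*Proof.* Let $|L|\le m$. Suppose that a run of some $L+kS$ violates $\chi$, as witnessed by a path $q_0q_1\cdots$ of the negative automaton. We construct a violating run with at most $c(nD+n^2)$ followers, all starting in $S$. By Lemma 1 this shows $L+c(nD+n^2)S\not\models\mathsf A\chi$.

Let $S_t$ be the set of states reachable from $S$ in exactly $t$ steps, and let $C$ be the set of states that lie on a cycle. Consider the graph of all triples $(L',S',q)$ with $|L'|=|L|$ and $S'\subseteq W$. An edge replaces $L'$ by a successor team, $S'$ by its image under $R$, and $q$ by a successor in the automaton. There are at most $D$ triples.

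Call a triple *bad* if $L'+cS'$ satisfies no formula of $\Lambda(q)$. Call it *very bad* if $L'+c(S'\cap C)$ satisfies none. By Lemma 1, very bad triples are bad.

Every triple $(L_t,S_t,q_t)$ is bad. Otherwise the choice of $c$ would give $L_t+\omega S_t\models\theta$ for some $\theta\in\Lambda(q_t)$, and hence $L_t+Y_t\models\theta$. A path visits each state outside $C$ at most once, so from some time on all followers are in $S_t\cap C$. By the same argument, the triples are very bad from then on.

Some triple with an accepting state occurs infinitely often. It lies on a cycle of very bad triples, and it is reachable from $(L,S,q_0)$ through bad triples in fewer than $D$ steps. Follow this route and then repeat the cycle. The result is a sequence $(L'_t,S_t,q'_t)$ of bad triples that are very bad for $t\ge D$, with $q'_0q'_1\cdots$ accepting. Its second components are still the sets $S_t$, because they evolve deterministically.

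Now choose paths that start in $S$, as follows.

- For each $t<D$ and $w\in S_t$, choose a path that is in $w$ at time $t$.
- For each $w\in C$, fix a cycle through $w$ of length $l\le n$. For each residue modulo $l$, take the least time $t$ with that residue and with $w\in S_t$, if there is one. Choose a path that reaches $w$ at time $t$ and then follows the cycle forever.

These are at most $nD+n^2$ paths. They occupy all of $S_t$ for $t<D$, and all of $S_t\cap C$ for every $t$. Take $c$ copies of each, together with a run of $L$ whose teams are the $L'_t$. By Lemma 1, the resulting team at time $t$ satisfies no formula of $\Lambda(q'_t)$. So this run violates $\chi$. ∎

**Theorem 8 (Cutoff).** There is an absolute constant $\gamma\in\mathbb N$ such that

$$(m+dn+2)^{\gamma dn^6}$$

is an $m$-cutoff for every CTL(dep) formula of depth at most $d$ in every Kripke structure with $n$ states.

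*Proof.* We use induction on $d$, for all $m$ simultaneously. Literals and dependence atoms depend only on the set of occupied states, so they have cutoff $1$.

For the step, let $c$ be an $(m+n)$-cutoff for the immediate subformulas. It is then also an $m$-cutoff for them, and for their conjunction.

For a disjunction $\alpha_1\lor\alpha_2$ we show that $2c$ is an $m$-cutoff. A witnessing split of $L+2cS$ has parts $L^{(i)}+Y^{(i)}\models\alpha_i$ with $L^{(1)}+L^{(2)}=L$ and $Y^{(1)}+Y^{(2)}=2cS$. Put $S^{(1)}=\{s\in S\mid Y^{(1)}(s)\ge c\}$ and $S^{(2)}=S\setminus S^{(1)}$. Then $L^{(i)}+cS^{(i)}\models\alpha_i$, and hence $L^{(i)}+kS^{(i)}\models\alpha_i$ for all $k$. These two teams split $L+kS$.

Lemmas 6 and 7 cover the temporal operators. In every case, $c$ is multiplied by at most $(m+2)^{\gamma n^6}$ for a suitable absolute constant $\gamma$. By the induction hypothesis we may take $c=(m+dn+2)^{\gamma(d-1)n^6}$, and the bound follows. ∎

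## IV. Expressive Power

Formulas can count team members. The next theorem shows that the exponential dependence on the depth in Theorem 8 cannot be avoided, even on a fixed structure.

**Theorem 9.** There are a structure with four states, a state $w$, and CTL formulas $\varphi_d$ of size $O(d+1)$ such that $k\{w\}\models\varphi_d$ iff $k\le2^d$.

*Proof.* Take the states $w,x,y,s$ and the transitions

$$w\to x,\quad w\to y,\quad w\to s,\quad y\to x,\quad x\to w,\quad s\to s .$$

Let $p$ hold only in $w$ and $q$ only in $s$. Define

$$\varphi_0=\mathsf{AX}\big(q\lor\mathsf E[\neg p\,\mathsf U\,p]\big),\qquad\varphi_{d+1}=\mathsf{EX}\big(\neg q\land\mathsf E[(\neg p\lor\varphi_d)\,\mathsf U\,q]\big).$$

A single member in $w$ satisfies $\varphi_0$. Two members can move to $\{x,y\}$. This team fails $\mathsf E[\neg p\,\mathsf U\,p]$, because it fails $p$ and its only successor $\{w,x\}$ satisfies neither $p$ nor $\neg p$. This proves the case $d=0$.

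To satisfy $\varphi_{d+1}$, the members must first be divided between $x$ and $y$. Each of the two groups then arrives in $w$ together, before it can reach $s$. So each group must satisfy $\varphi_d$ in $w$, and has at most $2^d$ members. Conversely, two groups of at most $2^d$ members can pass through $w$ at different times and then wait in $s$. ∎

In particular, multiplicities matter under synchronous semantics, contrary to a corollary in [1, Section III]. We do not use that corollary.

## V. Complexity Results

We consider the following two problems.

> **MC.** Given $K$, a team $T$ as a list of its members, and a CTL formula $\varphi$, does $T\models\varphi$ hold?
>
> **MC$^\omega$.** Given $K$, a team $L$ with multiplicities in binary, a set $S\subseteq W$, and a CTL(dep) formula $\varphi$, does $L+\omega S\models\varphi$ hold?

MC is the synchronous model checking problem of [1]. It reduces to MC$^\omega$ by taking $S=\emptyset$.

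### A. Model Checking

We begin with the lower bound. Team members cannot communicate, so the reduction gives each constraint its own time slot, in which the formula enforces it.

**Theorem 10.** MC is PSPACE-hard for each of the following fixed formulas, even on teams without repeated members:

$$\mathsf{AF}p,\qquad\mathsf A[q\,\mathsf W\,p],\qquad\mathsf{EG}(\neg f\lor\mathsf{EF}p),$$
$$\mathsf E\big[(\neg f\lor\mathsf E[\neg p\,\mathsf W\,p])\,\mathsf W\,\bot\big],\qquad\mathsf E\big[(\neg f\lor\mathsf E[\neg p\,\mathsf U\,p])\,\mathsf U\,q\big].$$

*Proof.* Fix a deterministic polynomial-space machine that decides a PSPACE-complete language and always makes at least two steps. Given an input, encode configurations in the usual Cook–Levin manner by assignments to variables $x_1,\dots,x_\nu$, where $x_1$ indicates acceptance. Construct a CNF formula $\Phi(x,x')$ with non-empty clauses which, for a configuration $x$, says that $x'$ is the next configuration and is not rejecting. An accepting configuration is its own successor.

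Let $a_0,a_1$ be the first two configurations. Call a finite or infinite sequence $a_0,a_1,a_2,\dots$ of assignments *legal* if all consecutive pairs satisfy $\Phi$. If the input is accepted, there is an infinite legal sequence in which $x_1$ is eventually always true. If it is rejected, no legal sequence is infinite and none makes $x_1$ true.

For a number $\mu$ of slots, take the states $(i,j,y,y')$ with $1\le i\le\nu$, $0\le j<\mu$ and $y,y'\in\{0,1\}$. The transitions are

$$(i,j,y,y')\to(i,j+1,y,y')\quad(j<\mu-1),\qquad(i,\mu-1,y,y')\to(i,0,y',y'')\quad(y''\in\{0,1\}).$$

The team has one *variable member* in $(i,0,a_0(x_i),a_1(x_i))$ for each $i$. Its runs correspond to arbitrary continuations $a_2,a_3,\dots$. At time $t\mu+j$, which we call slot $j$ of round $t$, member $i$ is in $(i,j,a_t(x_i),a_{t+1}(x_i))$.

*The first two formulas.* Let the slots be the clauses of $\Phi$. Make $p$ false in $(i,j,y,y')$ exactly if setting $x_i=y$ and $x_i'=y'$ makes a literal of clause $j$ true. The team then fails $p$ in slot $j$ of round $t$ iff $(a_t,a_{t+1})$ satisfies clause $j$. Thus $\mathsf{AF}p$ fails iff there is an infinite legal sequence.

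Make $q$ false exactly in the states $(1,\mu-1,y,1)$. Then $\mathsf A[q\,\mathsf W\,p]$ fails iff some legal sequence $a_0,\dots,a_{t+1}$ has $a_{t+1}(x_1)=1$. So each of the two formulas holds iff the input is rejected. This suffices because PSPACE is closed under complement.

*The other three formulas.* Write every clause twice, and let the slots be the literal occurrences, numbered clause by clause. Then $\mu$ is even.

Add a *selector* member with states $(j,o)$, where $j$ and $o$ are occurrences in the same clause. It moves from $(j,o)$ to $(j+1\bmod\mu,\,o')$. Here $o'=o$ within a clause, and $o'$ is any occurrence of the next clause when that clause is entered. The selector starts in $(0,o)$ for an occurrence $o$ of the first clause that is true under $(a_0,a_1)$. Label the states as follows.

- $f$ holds in $(j,o)$ iff $j=o$. It holds in $(i,j,y,y')$ iff occurrence $j$ is a literal of $x_i$ or $x_i'$ that is false under $(y,y')$.
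- $p$ holds in the selector states with odd $j$ and in the variable states with even $j$.
- $q$ holds in all selector states, in all variable states with $i>1$, and in the states $(1,0,1,y')$.

Let $\delta$ be one of $\mathsf{EF}p$, $\mathsf E[\neg p\,\mathsf W\,p]$ and $\mathsf E[\neg p\,\mathsf U\,p]$. The variable members see $p$ exactly at even times, and the selector sees it exactly at odd times. So at any time of a run, a subteam satisfies $\delta$ iff it does not contain both the selector and a variable member.

It follows that $\neg f\lor\delta$ fails exactly when the selector and some variable member both carry $f$. Hence it holds throughout round $t$ iff all literals selected in that round are true under $(a_t,a_{t+1})$. Such a selection exists iff this pair satisfies $\Phi$.

The third and fourth formulas therefore hold iff there is an infinite legal sequence. The whole team satisfies $q$ exactly at the start of a round $t$ with $a_t(x_1)=1$. So the fifth formula holds iff some legal sequence makes $x_1$ true. Each of the three formulas holds iff the input is accepted. ∎

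In the second construction, copies of a member can all follow the same path. For the last three formulas, MC$^\omega$ is therefore PSPACE-hard also when $L$ is empty.

**Theorem 11.** MC$^\omega$ is in PSPACE.

*Proof.* Let $c$ be the cutoff of Theorem 8 for $m=|L|$. It has $O(dn^6\log(m+dn+2)+1)$ bits and can be computed in polynomial time. It remains to decide whether $T=L+cS$ satisfies $\varphi$.

We evaluate $\varphi$ recursively. Every team that arises has at most $|T|$ members, so it can be stored as a binary vector of polynomial length. Literals and conjunctions are immediate, and dependence atoms require only classical CTL model checking. For a disjunction we enumerate all splits.

A team $T''$ is a successor of $T'$ iff some matrix in $\mathbb N^{W\times W}$ vanishes outside $R$ and has row sums $T'$ and column sums $T''$. This can be tested in polynomial space.

For $\mathsf E\chi$, consider the graph of pairs $(T',q)$, where $q$ is a state of the positive automaton and $T'$ satisfies all formulas of $\Lambda(q)$. An edge advances both components. The formula holds for the current team iff a cycle through an accepting state is reachable from a pair of that team and an initial state. For $\mathsf A\chi$, use the negative automaton and the pairs in which $T'$ satisfies no formula of $\Lambda(q)$, and negate the answer.

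Vertices have polynomial length and are recognised by recursive calls. Savitch's algorithm therefore needs polynomial space at each level of the recursion, and there are at most $|\varphi|$ levels. ∎

**Corollary 12.** MC$^\omega$ is PSPACE-complete. If $L+\omega S\not\models\varphi$, then the least $k$ with $L+kS\not\models\varphi$ can be computed in polynomial space.

*Proof.* Combine Theorems 10 and 11. For the second claim, test the values of $k$ up to the cutoff in turn. ∎

### B. Operator Fragments

Let $\mathcal O$ be a subset of $\{\mathsf{EX},\mathsf{AX},\mathsf{EF},\mathsf{AF},\mathsf{EG},\mathsf{AG},\mathsf{EU},\mathsf{AU},\mathsf{EW},\mathsf{AW}\}$. The *$\mathcal O$-fragment* consists of the formulas built from literals by $\land$, $\lor$ and the operators in $\mathcal O$.

**Theorem 13.** The following holds for the $\mathcal O$-fragment of both MC and MC$^\omega$.

1. If $\mathcal O\subseteq\{\mathsf{EX},\mathsf{AX},\mathsf{EG},\mathsf{AG}\}$, the problem is in P.
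2. If $\mathsf{EF}\in\mathcal O\subseteq\{\mathsf{EX},\mathsf{EF}\}$, it is NP-complete, already for a fixed formula.
3. If $\mathsf{EF}\in\mathcal O\subseteq\{\mathsf{EX},\mathsf{EF},\mathsf{AX},\mathsf{AG}\}$ and $\mathcal O$ contains $\mathsf{AX}$ or $\mathsf{AG}$, it is PSPACE-complete. For each fixed formula it lies in PH, and for each level of PH some fixed formula is hard for that level.
4. In all other cases it is PSPACE-complete, already for a fixed formula.

*Proof.* We prove the upper bounds for MC$^\omega$ and the lower bounds for MC.

(1) By induction, a team satisfies a formula of this fragment iff each member satisfies it classically. For the temporal operators this uses that the paths of a run are chosen independently, and that $\mathsf X$ and $\mathsf G$ involve no choice of a time. It thus suffices to apply the algorithm of [4] to the states occupied by $L+S$.

*Upper bounds in (2) and (3).* By Theorem 8 we may assume that a finite team is given in binary. A team $T'$ is reachable from $T$ in exactly $t$ steps iff some matrix in $\mathbb N^{W\times W}$ vanishes outside $R^t$ and has row sums $T$ and column sums $T'$. Every power of $R$ occurs for some $t\le2^{n^2}$, and $R^t$ can be computed by repeated squaring.

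So each of $\lor$, $\mathsf{EX}$ and $\mathsf{EF}$ is an existential quantifier over polynomially many bits, and each of $\mathsf{AX}$ and $\mathsf{AG}$ is a universal one. For a fixed formula this gives membership in PH. Without $\mathsf{AX}$ and $\mathsf{AG}$, the witnesses for all nodes of the syntax tree can be guessed at once, which gives membership in NP.

*Lower bound in (2).* The prime encoding of Stockmeyer and Meyer [16] applies to $\mathsf{EF}p$. Given a 3-CNF formula, let time $t$ make the $i$-th variable true iff the $i$-th prime divides $t$. For each clause, take a cycle whose length is the product of the primes of its variables. Put $p$ on the residues that satisfy the clause, and place one member at residue $0$. By the Chinese remainder theorem, $\mathsf{EF}p$ holds iff the formula is satisfiable.

*Lower bounds in (3).* We adapt the reduction of [1]. Take a quantified Boolean formula with $h$ quantifier blocks and a CNF matrix with literal occurrences $1,\dots,\mu$. Build a structure with levels $0,\dots,h+\mu+2$. Every transition enters the next level, except for loops on the last level. A proposition $l_i$ marks level $i$, and all members start on level $0$.

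For each variable of block $i$, one member chooses a truth value on entering level $i$ and stores it. A further member chooses a clause on entering level $h+1$ and stores it. There are no other choices.

The proposition $p$ occurs only on the levels $h+1+j$ with $1\le j\le\mu$. There it holds for the clause member iff occurrence $j$ belongs to its clause. It holds for a variable member unless occurrence $j$ is a literal of its variable that is false under the stored value. On level $h+1$, the formula $\mathsf{EF}p$ therefore says that the chosen clause is satisfied. So the quantified formula is true iff the team satisfies

$$\mathsf P_1\mathsf X\cdots\mathsf P_h\mathsf X\;\mathsf{AX}\;\mathsf{EF}p,$$

where $\mathsf P_i\in\{\mathsf E,\mathsf A\}$ matches block $i$. In the step to level $i$, we may replace $\mathsf{EX}\psi$ by $\mathsf{EF}(l_i\land\psi)$ and $\mathsf{AX}\psi$ by $\mathsf{AG}(\neg l_i\lor\psi)$. Hence either of $\{\mathsf{EF},\mathsf{AX}\}$ and $\{\mathsf{EF},\mathsf{AG}\}$ suffices.

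Unbounded $h$ gives PSPACE-hardness. The formula depends only on the sequence of block types, so fixed alternating prefixes that end in an existential block give hardness for every level of PH [16], [17].

(4) In the remaining cases, $\mathcal O$ contains one of $\mathsf{AF},\mathsf{AU},\mathsf{AW},\mathsf{EU},\mathsf{EW}$, or both $\mathsf{EF}$ and $\mathsf{EG}$. Since $\mathsf{AF}p=\mathsf A[\top\,\mathsf U\,p]$, the fragment contains a formula from Theorem 10. Membership in PSPACE, here and in (3), is Theorem 11. ∎

### C. Contradictory Negation

Contradictory negation is defined by $T\models{\sim}\varphi$ iff $T\not\models\varphi$. For a given finite team it leaves model checking in PSPACE [2], and the recursive procedure of Theorem 11 extends this to binary multiplicities. For unbounded teams it cannot be admitted.

**Theorem 14.** There is a fixed formula $\varphi$ of CTL with $\sim$ for which deciding whether $L+kS\models\varphi$ for all $k$ is $\Pi^0_1$-complete.

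*Proof.* Membership holds because each $k$ can be checked. For hardness we reduce from non-halting of two-counter machines started with empty counters [18].

A control member moves in the control graph of the machine. This graph has a start state, a looping state labelled $\mathit{halt}$, and one state for each branch of each instruction, labelled $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$ according to its action on counter $i$. The other members start in a state $o$ of a separate component with the transitions

$$o\to o,\quad o\to u_i,\quad u_i\to v_i,\quad u_i\to d_i,\quad v_i\to v_i,\quad v_i\to d_i,\quad d_i\to o\qquad(i=1,2).$$

Each of these states is labelled by its name.

The formula ${\sim}\neg p$ says that some member satisfies $p$, and ${\sim}\neg p\lor{\sim}\neg p$ says that at least two do. Boolean combinations are available through $\sim$ and $\land$. So a fixed formula $\delta$ expresses the following for $i=1,2$.

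- The number of members in $u_i$ is one if the control member carries $\mathit{inc}_i$, and zero otherwise.
- The number of members in $d_i$ is one if the control member carries $\mathit{dec}_i$, and zero otherwise.
- If the control member carries $\mathit{zero}_i$, then no member is in $v_i$.

As long as $\delta$ holds, the number of members in $\{u_i,v_i\}$ is the value of counter $i$ after the current action, and all decrements and zero tests are correct. Conversely, a halting computation can be simulated whenever $k$ is at least its number of increments. Thus the machine does not halt iff $\{\mathit{start}\}+k\{o\}$ satisfies ${\sim}\mathsf E[\delta\,\mathsf U\,{\sim}\neg\mathit{halt}]$ for all $k$. ∎

## VI. Future Work

We have not optimised the exponent $n^6$ in Theorem 8, and Theorem 9 addresses only the dependence on the depth. The exact dependence on the number of states remains open.

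Our cutoff also depends on $|L|$. By Dickson's lemma, each CTL(dep) formula has only finitely many minimal violating teams in a given structure. It would be useful to know how large these can be, since they describe the set of all satisfying teams. Finally, all our teams are finite. Teams with infinitely many members need other methods, because Lemmas 6 and 7 both use that a run has finitely many paths.

## VII. Conclusion

For synchronous team CTL, also with dependence atoms, checking all teams $L+kS$ at once is PSPACE-complete, just like checking one explicitly listed team. The reason is a singly exponential cutoff, which has no computable counterpart in the presence of contradictory negation. The hardness does not depend on long specifications or on multiplicities, since the formula $\mathsf{AF}p$ on a set of states already attains it. Theorem 13 identifies the operators that are responsible.

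## References

[1] A. Krebs, A. Meier, J. Virtema. A team based variant of CTL. TIME 2015. arXiv:1505.01964.

[2] A. Krebs, A. Meier, J. Virtema, M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667.

[3] E. M. Clarke, E. A. Emerson. Design and synthesis of synchronization skeletons using branching time temporal logic. Logics of Programs, 1981.

[4] E. M. Clarke, E. A. Emerson, A. P. Sistla. Automatic verification of finite-state concurrent systems using temporal logic specifications. ACM TOPLAS 8(2), 1986.

[5] W. Hodges. Compositional semantics for a language of imperfect information. Logic Journal of the IGPL 5(4), 1997.

[6] J. Väänänen. *Dependence Logic.* Cambridge University Press, 2007.

[7] J. Ebbing, L. Hella, A. Meier, J.-S. Müller, J. Virtema, H. Vollmer. Extended modal dependence logic. WoLLIC 2013.

[8] K. Chatterjee, L. Doyen. Computation tree logic for synchronization properties. ICALP 2016. arXiv:1604.06384.

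[9] D. Kozen. Lower bounds for natural proof systems. FOCS 1977.

[10] O. Kupferman, M. Y. Vardi, P. Wolper. An automata-theoretic approach to branching-time model checking. Journal of the ACM 47(2), 2000.

[11] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. Logical Methods in Computer Science, 2019. arXiv:1807.00893.

[12] T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. FoSSaCS 2020. arXiv:1911.01195.

[13] H. Gimbert, C. Mascle, P. Totzke. Optimal sequential flows. arXiv:2511.13806.

[14] H. Gimbert, C. Mascle, P. Totzke. Optimally controlling a random population. arXiv:2411.15181.

[15] I. Jecker. A Ramsey theorem for finite monoids. STACS 2021. arXiv:2101.05895.

[16] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

[17] L. J. Stockmeyer. The polynomial-time hierarchy. Theoretical Computer Science 3(1), 1976.

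[18] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
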